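# The Price of a Fixed Damping: Blow-Up of Preconditioned Gradient Descent in Overparameterized Low-Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ScaledGD(λ) is a damped preconditioned gradient method for low-rank matrix sensing. Started from a small random point, it recovers an ill-conditioned matrix in polylogarithmically many iterations, provided the sample size is polynomial in the condition number $\kappa$. We ask how large its iterates become along the way. For $m$ Gaussian measurements of an $n\times n$ matrix of unit scale, we find a sharp transition at $m\approx n/\lambda^2$. Above it, the iterates have norm $O(\lambda^{-1/2})$ as they leave the origin. Below it, there are matrices of rank $O(\log\log(1/\alpha))$ on which an initialization of size $\alpha$ is driven to size $\alpha^{-\Omega(1)}$, so a smaller initialization produces a larger blow-up. Under sufficient overparameterization the iterates then continue to grow exponentially. Consequently, with the damping prescribed for acceleration, ScaledGD(λ) needs $n\kappa^{4-o(1)}$ measurements. The polynomial dependence on $\kappa$, previously believed to be an artifact of the analysis, is necessary.

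## 1 Introduction

Low-rank matrix sensing asks for a positive semidefinite (PSD) matrix $M_\star\in\mathbb R^{n\times n}$ of rank $r_\star$, given $m$ linear measurements $y=\mathcal A(M_\star)$. When $r_\star$ is unknown, one fits $XX^\top$ with a factor $X\in\mathbb R^{n\times r}$ of width $r\ge r_\star$. Xu, Shen, Chi and Ma (2023) proposed ScaledGD(λ), which multiplies the gradient by $(X^\top X+\lambda I)^{-1}$ for a fixed damping $\lambda$. They proved that it reaches accuracy $\varepsilon$ in $O(\log\kappa\cdot\log(\kappa n)+\log(1/\varepsilon))$ iterations. Two features of that guarantee remain unexplained.

- **Overshoot.** The damping lies below the smallest nonzero eigenvalue of $M_\star$, so the effective step size near the origin is very large. Their Lemma 3 accordingly lets the iterates exceed the true factor by a multiple of $\kappa^3$.
- **Sample size.** The guarantee requires $m\gtrsim nr_\star^2\,\mathrm{poly}(\kappa)$. Their Section 3.1 records the belief that this dependence on $\kappa$ comes from the proof.

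The damping was introduced to stabilize the preconditioner, which leads to the following question.

> *Does a fixed damping keep the iterates of ScaledGD(λ) under control on their way out of a small initialization?*

### 1.1 Our contributions: a preview

The answer depends sharply on the sample size, and it ties the two features together.

**Theorem 1 (Informal).** *Consider the Gaussian design with $\|M_\star\|\asymp1$, a small damping $\lambda$, and a random initialization of small size $\alpha$.*

- *If $m\gg n/\lambda^2$, the iterates have norm $O(\lambda^{-1/2})$ as they leave the origin.*
- *If $m\ll n/\lambda^2$, they reach norm $\alpha^{-\Omega(1)}$ in the same time on some $M_\star$ of rank $O(\log\log(1/\alpha))$.*
- *If in addition $m/n\ll r\ll n$, they then grow exponentially for polynomially many iterations.*

The cause is an avalanche. A singular value of the iterate that passes near $\sqrt\lambda$ overshoots. The overshoot enlarges the residual, and with it the sampling error in the gradient. This error throws the next singular value higher still. The logarithm of the norm grows geometrically, so very few singular values are needed.

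Acceleration calls for $\lambda\lesssim\kappa^{-2}$, which gives the last row of Table 1. To our knowledge, it is the first lower bound in $\kappa$ on the sample complexity of ScaledGD(λ). It concerns the exact algorithm, with a constant step size and one fixed Gaussian design.

| reference | algorithm | init. | sample size | conclusion |
|---|---|---|---|---|
| Stöger and Zhu (2024) | GD, $r=r_\star$ | spectral | $\gtrsim nr_\star\kappa^4$ | recovery |
| Li and Huang (2026) | ScaledGD, $r=r_\star$ | spectral | $\gtrsim nr_\star\kappa^4$ | fast recovery |
| Xu et al. (2023) | ScaledGD(λ), $r\ge r_\star$ | random | $\gtrsim nr_\star^2\,\mathrm{poly}(\kappa)$ | fast recovery |
| **Corollary 1** | ScaledGD(λ), $r\gg r_\star$ | random | $n\kappa^{4-\epsilon}$ | no recovery in $\kappa^{\Omega(1)}$ steps |

*Table 1. Results under the Gaussian design. Here $\kappa^2$ is the condition number of $M_\star$.*

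### 1.2 Related work

**Preconditioning and its stability.** Undamped ScaledGD is due to Tong, Ma and Chi (2021). Zhang, Fattahi and Zhang (2021) observed that it behaves erratically under overparameterization, and stabilized it with a damping proportional to the residual. Their smoothness bound deteriorates when the residual is much larger than the damping; see also Liu et al. (2025). Singh (2026) reports experiments in which a damped variant recovers less well, and sometimes diverges, as the damping decreases. These works give sufficient conditions or numerical evidence, whereas we prove that instability occurs.

**Small random initialization.** Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) established its regularizing effect for gradient descent (GD). Our first phase uses the comparison with the power method from the latter paper, as adapted by Xu et al. (2023). Xiong, Ding and Du (2024) proved lower bounds on the convergence rate of overparameterized GD. Stöger and Zhu (2024) ask whether the condition number is needed in the sample complexity of GD. Our results do not settle that question.

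**Gaussian conditioning.** We handle the reuse of measurements with the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), which we use to obtain one-sided matrix inequalities.

## 2 Problem formulation

### 2.1 Model and assumptions

Let $M_\star$ be PSD of rank $r_\star$, and set $\kappa^2=\sigma_1(M_\star)/\sigma_{r_\star}(M_\star)$, where $\sigma_i$ denotes the $i$-th largest singular value. We observe $y_i=\langle A_i,M_\star\rangle$ for $i\le m$. The design is Gaussian: the $A_i$ are independent symmetric matrices, with independent entries $\mathcal N(0,1/m)$ on the diagonal and $\mathcal N(0,1/2m)$ above it.

We write $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For a subspace $V$, let $P_V$ be the orthogonal projector onto it and $P_V^\perp=I-P_V$. Let $\mathrm{Sym}(V)$ be the space of symmetric matrices with range in $V$.

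### 2.2 ScaledGD(λ)

Let $G\in\mathbb R^{n\times r}$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of $\mathcal A$. The algorithm is
$$X_0=\alpha G,\qquad X_{t+1}=X_t-\eta\,\mathcal A^*\mathcal A(X_tX_t^\top-M_\star)\,X_t(X_t^\top X_t+\lambda I)^{-1}.$$
We abbreviate
$$K=1/\lambda,\qquad L=\log(1/\alpha).$$

## 3 Main results

Fix $\gamma\in(0,1/4]$. Below, $c_0>0$ is sufficiently small and $C_0,K_0$ are sufficiently large, all depending only on $\gamma$. "With high probability" means with probability at least $1-K^{-c_0}$ over $\mathcal A$ and $G$.

**Assumption 1.** The parameters satisfy
$$K_0\le K\le n,\qquad K^{-c_0}\le\eta\le\tfrac12,\qquad 10\log K\cdot\log n\le L\le K^{c_0}.$$

When $\|M_\star\|\asymp 1$, the iterates need about $L/\log K$ steps to leave the origin. We therefore set
$$T_0=(1+\gamma)\,L/\log K.$$

### 3.1 The threshold for blow-up

**Theorem 2.** *Suppose Assumption 1 holds and $C_0\log L\le r\le n$. Let $m$ and $\kappa$ satisfy*
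$$K^{2\gamma}\le m/n\le\min\{K^{2-2\gamma},\kappa^4\}.$$
*There is a PSD matrix $M_\star$ with $1\le\|M_\star\|\le2$, rank $r_\star\le C_0\log L$ and $\sigma_1(M_\star)/\sigma_{r_\star}(M_\star)=\kappa^2$ such that, with high probability,*
$$\max_{t\le T_0}\|X_t\|\ge\alpha^{-c_0}.$$

**Theorem 3.** *Suppose Assumption 1 holds, and let $M_\star$ be any PSD matrix with $\|M_\star\|\le2$ and rank $r_\star\le r\le n$. If $m\ge nr_\star^2K^{2+2\gamma}$, then with high probability*
$$\max_{t\le T_0}\|X_t\|\le2\sqrt K.$$
*If $m\ge C_0nr^2K^2$, the same bound holds for all $t$.*

**Sharpness.** The matrix in Theorem 2 has rank $O(\log K)$, and $\gamma$ is arbitrary. The transition therefore occurs at $m=n\lambda^{-2\pm o(1)}$, for every width from logarithmic to full.

**The hard instance.** Its eigenvalues are explicit (Section 4.2), and its eigenvectors are arbitrary. It depends on the hyperparameters but not on $\mathcal A$ or $G$. Thus it also rules out guarantees stated for one fixed matrix at a time.

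### 3.2 The overparameterization setting

A large iterate might simply shrink back and converge. The next theorem shows that overparameterization prevents this. For a small universal constant $c_\star>0$, put
$$\Theta=c_\star\eta^2\frac{nr}{m},\qquad T_{\max}=\min\Big\{\Theta^2,\frac n{30r}\Big\}.$$

**Theorem 4.** *In the setting of Theorem 2, suppose $T_{\max}\ge T_0$. For the same $M_\star$, with high probability,*
$$\|X_tX_t^\top-M_\star\|\ge\tfrac12\|M_\star\|\quad\text{for all }t\le T_{\max},$$
*and $\|X_t\|^2\ge\alpha^{-c_0}\Theta^{\,t-T_0}$ for $T_0\le t\le T_{\max}$.*

**Corollary 1.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds for all large $\kappa$. Let*
$$n\ge\kappa^7,\qquad \kappa^4\le r\le n/\kappa,\qquad n\kappa^\epsilon\le m\le n\kappa^{4-\epsilon}.$$
*Choose any hyperparameters with*
$$\kappa^{-c_\epsilon}\le\eta\le\tfrac12,\qquad\kappa^{-7}\le\lambda\le\kappa^{-2},\qquad\log(1/\alpha)\ge70\log\kappa\cdot\log n.$$
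*Then there is a PSD matrix $M_\star$ with $1\le\|M_\star\|\le2$, rank $O_\epsilon(\log\kappa)$ and condition number $\kappa^2$ such that, with probability at least $1-\kappa^{-c_\epsilon}$,*
$$\|X_tX_t^\top-M_\star\|\ge\tfrac12\|M_\star\|\quad\text{for all }t\le\kappa^{c_\epsilon}.$$

**Comparison with Xu et al. (2023).** For a constant learning rate, these ranges contain all the dampings and initialization sizes permitted by their Assumption 2. Their Theorem 2 therefore becomes false if $nr_\star^2\,\mathrm{poly}(\kappa)$ is replaced by $n\,\mathrm{poly}(r_\star,\log n)\,\kappa^{4-\epsilon}$. Neither early stopping nor a smaller initialization restores a polylogarithmic iteration count.

## 4 Analysis

This section gives the main steps, and the appendices prove the lemmas. The letters $c,C$ denote universal constants that may change between occurrences. Inequalities are asserted for $K\ge K_0$. The notation $o(\cdot)$ refers to $K\to\infty$ with $\gamma$ fixed, uniformly in the other parameters.

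### 4.1 Preliminaries: the update and the sensing operator

Replacing $(X_t,M_\star)$ by $(\sqrt KX_t,KM_\star)$ turns the damping into $1$. **We use these units from now on**, so $X_0=\alpha\sqrt K\,G$. Define
$$\delta=\sqrt{n/m},\qquad \mathcal D=\mathcal A^*\mathcal A-\mathcal I,\qquad M_t=X_tX_t^\top,\qquad E_t=M_\star-M_t,$$
$$\Gamma_t=X_t^\top X_t,\qquad Y_t=X_t(\Gamma_t+I)^{-1},\qquad B_t=M_\star+\mathcal D(E_t).$$
The update has three equivalent forms,
$$X_{t+1}=X_t+\eta\mathcal A^*\mathcal A(E_t)Y_t=X_tR_t+\eta B_tY_t=H_tY_t,\tag{1}$$
where $R_t=I-\eta\Gamma_t(\Gamma_t+I)^{-1}$ and $H_t=I+(1-\eta)M_t+\eta B_t$.

The matrices $X_t$, $X_tR_t$ and $Y_t$ share their singular vectors. The singular values of $Y_t$ are $\psi(\sigma_i(X_t))$, where $\psi(s)=s/(1+s^2)$ satisfies
$$\tfrac12\min(s,1/s)\le\psi(s)\le\min(s,1/s).$$

**Lemma 1.** *With probability at least $1-Ce^{-cn}$, we have $\|G\|\le3$, and every symmetric $Z$ satisfies*
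$$\|\mathcal D(Z)\|\le C\delta\|Z\|_*,\qquad\big|\|\mathcal A(Z)\|^2-\|Z\|_{\mathsf F}^2\big|\le C\delta\|Z\|_*^2.$$

We also need lower bounds on the sampling error. Call $(V_j,Z_j)_{j\ge0}$ a *probing sequence* if:

- $V_{-1}\subseteq V_0\subseteq\cdots$ are subspaces, $V_{-1}$ is deterministic, and $Z_j\in\mathrm{Sym}(V_j)$;
- $(V_j,Z_j)$ is determined by the earlier pairs, the data $\{\mathcal A(Z_i),\ \mathcal A^*\mathcal A(Z_i)P_{V_{j-1}}\}_{i<j}$, and randomness independent of $\mathcal A$.

**Lemma 2.** *Fix a probing sequence and an index $j\le n/10$ with $\dim V_j\le n/10$.*

*(i) With probability at least $1-Ce^{-cn}$, all $v\in V_j$ satisfy*
$$\|P_{V_j}^\perp\mathcal A^*\mathcal A(Z_j)v\|^2\ge c\delta^2\Big(\|\mathcal A(Z_j)\|^2\|P_{V_{j-1}}^\perp v\|^2+\|P_{V_{j-1}}^\perp Z_j\|_{\mathsf F}^2\|v\|^2\Big).$$

*(ii) If $Z_jP_{V_{j-1}}=0$, $\|Z_j\|_{\mathsf F}=1$ and $\dim V_j\le n^{1/20}$, then with probability at least $1-Ce^{-c\sqrt n}$,*
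$$\|P_{V_j}\mathcal D(Z_j)P_{V_j}\|\le n^{-1/10}\delta.$$

*Proof.* See Appendix A for both lemmas. ∎

### 4.2 The hard instance and proof roadmap

In the setting of Theorem 2, $K^{-1+\gamma}\le\delta\le K^{-\gamma}$. Put
$$\zeta=10^{-4}\gamma,\qquad\chi=K^\zeta,\qquad s_0=\alpha\sqrt{Kr/n},$$
and take $c_0\le\gamma\zeta/100$.

Choose an integer $t_1$ and a number $\mu_1\in[K,2K]$ such that $\omega=1+\eta\mu_1$ satisfies
$$s_0\,\omega^{t_1-1}=\chi^{-2}.$$
To do so, let $t_1-1=\lfloor\log(\chi^{-2}/s_0)/\log(1+\eta K)\rfloor$. Then
$$9\log n\le(1-o(1))\frac L{\log K}\le t_1\le(1+2c_0)\frac L{\log K}.$$
Raising $\mu_1$ from $K$ to $2K$ multiplies $\omega^{t_1-1}$ by more than $K^2$, so a suitable $\mu_1$ exists.

Next define $d_1=0$ and $d_{i+1}=d_i+10\zeta(d_i+\log K)$. Let $q$ be the last index with $d_q\le t_1\log\chi$. Then $q\le\zeta^{-1}\log L$ and $d_q\ge\frac12t_1\log\chi$. The nonzero eigenvalues of $M_\star$ are $\mu_1,\dots,\mu_{q+1}$, given by
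$$1+\eta\mu_i=\omega e^{-d_i/t_1}\quad(i\le q),\qquad\mu_{q+1}=\mu_1/\kappa^2.$$
Note that $\mu_q\ge K/(2\chi)$, whereas $\mu_{q+1}\le2\delta K$.

Let $U$ be the span of the top $q$ eigenvectors of $M_\star$, and $\mathcal U_t$ the span of the top $q$ left singular vectors of $X_t$. Set
$$\ell_i=s_0(1+\eta\mu_i)^{t_1}=\ell_1e^{-d_i},\qquad\text{so that}\quad K\chi^{-3}\le\ell_1\le K,\quad \ell_{i+1}\le\chi^{-10}\ell_i.$$

The trajectory passes through three phases.

- *Phase I: building a ladder.* Power iterations place the top singular values of $X_{t_1}$ near $\ell_1,\dots,\ell_q$.
- *Phase II: the avalanche.* Each step lifts the ladder. Some rung lands close enough to $1$ to produce the next overshoot.
- *Phase III: self-sustained growth.* The surplus singular values are lifted too. From then on, the part of $X_t$ outside the span of earlier iterates forces further growth.

### 4.3 Phase I: building a ladder

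**Lemma 3.** *With probability at least $1-Cq^2\chi^{-1/4}$, we have $\|X_t\|_{\mathsf F}\le1$ for all $t<t_1$, and*
$$\chi^{-1/2}\ell_i\le\sigma_i(X_{t_1})\le\chi^{1/2}\ell_i\quad(i\le q),\qquad\|P_U^\perp P_{\mathcal U_{t_1}}\|\le C\chi^{-2},$$
$$\sigma_{q+1}(X_{t_1})\le K(Cq\eta\delta K)^{t_1}\|X_0\|\le n^{-20}\ell_q.$$

*Proof.* See Appendix B. ∎

### 4.4 Phase II: the avalanche

Put $J=\lceil3\log t_1\rceil+1$ and $a=\gamma\zeta L/13$.

**Lemma 4.** *Outside a further event of probability $Ce^{-c\sqrt n}$, there is $t_2\in(t_1,t_1+J]$ with $\|M_{t_2}\|\ge e^a$. Moreover, $\|M_t\|\ge K^{3/2}$ and $\|M_t\|_*\le4\|M_t\|$ for $t_1\le t\le t_2$.*

*Proof.* See Appendix C. ∎

### 4.5 Phase III: self-sustained growth

Assume now that $T_{\max}\ge T_0$. Let $\mathcal V_{-1}=\mathrm{range}(M_\star)$ and $\mathcal V_t=\mathcal V_{t-1}+\mathrm{range}(X_t)$. We measure the new part of $X_t$ by
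$$S_t=X_t^\top P_{\mathcal V_{t-1}}^\perp X_t\preceq\Gamma_t,\qquad F_t=\mathrm{tr}(S_t\Gamma_t)=\|P_{\mathcal V_{t-1}}^\perp E_t\|_{\mathsf F}^2.$$
The pairs $(\mathcal V_t,E_t)$ form a probing sequence, with $\dim\mathcal V_t\le(t+2)r\le n/10$ for $t<T_{\max}$. By (1),
$$P_{\mathcal V_t}^\perp X_{t+1}=\eta P_{\mathcal V_t}^\perp\mathcal A^*\mathcal A(E_t)Y_t.$$
Apply Lemma 2(i) to the vectors $v=Y_tw$. With $b=c\eta^2\delta^2\ge K^{-2}$, we obtain
$$S_{t+1}\succeq b\,(\Gamma_t+I)^{-1}\Big(\|\mathcal A(E_t)\|^2S_t+F_t\Gamma_t\Big)(\Gamma_t+I)^{-1}\qquad(t<T_{\max}).\tag{2}$$
Also $S_0\succeq\frac14\alpha^2KI$, since $r\le n/30$. These statements fail with probability at most $Cne^{-cn}$. The remaining argument is deterministic. We fix $c_\star$ by setting $\Theta=br/12$.

**Lemma 5.** *There is $t_3\le t_2+O_\gamma(1)$ such that $S_{t_3}\succeq e^{a/4}I$, and $\|M_t\|\ge e^{a/4}$ for $t_2\le t\le t_3$.*

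**Lemma 6.** *For $t_3\le t\le T_{\max}$, we have $\|M_t\|\ge e^{a/4}\Theta^{\,t-t_3}$.*

*Proof.* See Appendix D for both lemmas. ∎

### 4.6 Proofs of main theorems

The failure probabilities above sum to less than $K^{-c_0}$. Since $J+O_\gamma(1)=o(t_1)$, both $t_2$ and $t_3$ are at most $T_0$. Also $e^{a/4}/K\ge\alpha^{-c_0}$.

After undoing the rescaling, Lemma 4 gives Theorem 2, and Lemma 6 gives the growth bound in Theorem 4. Lemmas 3–6 show that every $t\le T_{\max}$ has either $\|M_t\|\le1$ or $\|M_t\|\ge K^{3/2}$. As $K\le\|M_\star\|\le2K$, the error bound in Theorem 4 follows. Theorem 3 is proved in Appendix E.

For Corollary 1, take $\gamma=\epsilon/14$ and $c_\epsilon=c_0$. Since $\kappa^2\le K\le\kappa^7$, the condition on $m/n$ in Theorem 2 holds. There are two cases.

- If $L\le K^{c_0}$, then Assumption 1 holds and $T_{\max}\ge\kappa^{\epsilon/2}\ge T_0$. Theorem 4 applies.
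- If $L>K^{c_0}$, take $M_\star$ of rank two, with eigenvalues $K$ and $K/\kappa^2$. We have $\|X_0\|_{\mathsf F}\le e^{-L/2}$. While $\|X_t\|_{\mathsf F}\le1$, Lemma 1 gives $\|X_{t+1}\|_{\mathsf F}\le CK\|X_t\|_{\mathsf F}$. Hence $\|M_t\|\le1$ for at least $L/(4\log K)\ge\kappa^{c_\epsilon}$ steps. ∎

## 5 Discussions

A fixed damping keeps the preconditioner invertible. To control the trajectory in the worst case, it must also exceed the sampling error $\sqrt{n/m}\,\|M_\star\|$, up to subpolynomial factors. Acceleration asks it to lie below $\|M_\star\|/\kappa^2$, and the two demands meet at $m\approx n\kappa^4$. Three questions remain open.

- *The exponent for recovery.* Theorem 3 gives boundedness and not convergence. The exponent of $\kappa$ needed for recovery lies between $4$ and the constant of Xu et al. (2023).
- *Full width and infinite time.* Theorem 2 covers $r=n$, but Theorem 4 requires $rt\lesssim n$ and has a polynomial horizon.
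- *Typical spectra.* Our instance is adapted to the hyperparameters. We have not determined which other spectra sustain an avalanche.

## References

- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57(2).
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57(4).
- Li, Y., Ma, T. and Zhang, H. (2018). Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*.
- Li, Z. and Huang, M. (2026). Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
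- Liu, Z., Han, Z., Tang, Y., Tang, S. and Wang, Y. (2025). Efficient over-parameterized matrix sensing from noisy measurements via alternating preconditioned gradient descent. arXiv:2502.00463.
- Singh, D. (2026). The loss does not see the basis, but Adam does. arXiv:2608.05136.
- Stöger, D. and Soltanolkotabi, M. (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
- Stöger, D. and Zhu, Y. (2024). Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
- Tong, T., Ma, C. and Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR* 22.
- Xiong, N., Ding, L. and Du, S. (2024). How over-parameterization slows down gradient descent in matrix sensing. *ICLR*.
- Xu, X., Shen, Y., Chi, Y. and Ma, C. (2023). The power of preconditioning in overparameterized low-rank matrix sensing. arXiv:2302.01186. Numbering follows the December 2025 revision.
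- Zhang, G., Fattahi, S. and Zhang, R. Y. (2021). Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS*.

## Appendix A. Preliminaries

We use the standard fact that the singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, lie within $\sqrt d+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$.

### A.1 Proof of Lemma 1

The bound on $G$ follows from the fact just stated. With probability $1-Ce^{-cn}$, we have $|\langle\mathcal D(Z),Z\rangle|\le C\delta\|Z\|_{\mathsf F}^2$ for all symmetric $Z$ of rank at most two. This is the restricted isometry property (Candès and Plan, 2011; Stöger and Zhu, 2024).

Polarization gives $|\langle\mathcal D(uu^\top),vv^\top\rangle|\le C\delta$ for unit vectors $u,v$. Summing over an eigendecomposition of $Z$ proves the first inequality. The second follows from the duality of the spectral and nuclear norms. ∎

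### A.2 Proof of Lemma 2

Regard $\mathcal A$ as a Gaussian vector in $\mathbb R^m\otimes\mathrm{Sym}(\mathbb R^n)$ with covariance $I/m$. Suppose linear functionals of it are revealed one at a time, each chosen using the previous values. By induction, the component orthogonal to all revealed functionals is conditionally centered Gaussian, with covariance $I/m$ on that subspace.

Let
$$\mathcal L=\mathrm{span}\{Z_i\}_{i<j},\qquad\mathcal R=\mathrm{span}\{\mathcal A(Z_i)\}_{i<j},\qquad\mathcal T=\{Z:P_{V_{j-1}}^\perp ZP_{V_{j-1}}^\perp=0\}.$$
The functionals revealed before stage $j$ span $\mathcal K=\mathbb R^m\otimes\mathcal L+\mathcal R\otimes\mathcal T$. We condition on them.

**Part (i).** Put $\nu=\mathcal A(Z_j)$ and $\nu'=P_{\mathcal R}^\perp\nu=P_{\mathcal R}^\perp\mathcal A(P_{\mathcal L}^\perp Z_j)$. The space $\mathcal R^\perp\otimes P_{\mathcal L}^\perp Z_j$ is orthogonal to $\mathcal K$, and $\mathcal L\subseteq\mathrm{Sym}(V_{j-1})$. Hence, with probability $1-e^{-cm}$,
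$$\|\nu'\|\ge\tfrac12\|P_{\mathcal L}^\perp Z_j\|_{\mathsf F}\ge\tfrac12\|P_{V_{j-1}}^\perp Z_j\|_{\mathsf F}.$$

Now reveal $\nu$ too. Take an orthonormal basis $(e_k)$ of $V_j^\perp$, and an orthonormal basis $(v_l)$ of $V_j$ that extends one of $V_{j-1}$. The entry $e_k^\top\mathcal A^*(\nu)v_l$ is the functional $\nu\otimes Q_{kl}$, where $Q_{kl}=(e_kv_l^\top+v_le_k^\top)/2$. Its unrevealed component is $\nu'\otimes Q_{kl}$ if $v_l\in V_{j-1}$, and $\nu\otimes Q_{kl}$ otherwise.

These components are mutually orthogonal. In the chosen bases, therefore,
$$P_{V_j}^\perp\mathcal A^*(\nu)\big|_{V_j}=\Omega_0+(2m)^{-1/2}\,\Omega\Sigma.$$
Here $\Omega_0$ is known, $\Omega$ is standard Gaussian, and $\Sigma$ is diagonal. Its entries are $\|\nu'\|$ on $V_{j-1}$ and $\|\nu\|$ elsewhere.

Project away the range of $\Omega_0$. What remains of $\Omega$ has at least $0.8n$ rows and at most $0.1n$ columns. Its least singular value exceeds $\sqrt n/4$ with probability $1-2e^{-cn}$. Finally,
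$$\|\Sigma v\|\ge\max\big\{\|\nu\|\,\|P_{V_{j-1}}^\perp v\|,\ \|\nu'\|\,\|v\|\big\},$$
which proves (i).

**Part (ii).** Let $d=\dim V_j$, and complete $Z_j$ to an orthonormal basis $\{Z_j\}\cup\{Z'_k\}$ of $\mathrm{Sym}(V_j)$. Since $Z_j\perp\mathcal T\supseteq\mathcal L$, the vector $\mathcal A(Z_j)$ is $\mathcal N(0,I/m)$ conditionally on the past and on all the $\mathcal A(Z'_k)$.

Lemma 1 gives $\|\mathcal A(Z_k')\|\le2\sqrt d$. With probability $1-Ce^{-c\sqrt n}$, each of the numbers
$$\|\mathcal A(Z_j)\|^2-1,\qquad\langle\mathcal A(Z_j),\mathcal A(Z'_k)\rangle$$
is thus at most $2\sqrt d\,n^{1/4}/\sqrt m$ in absolute value. These are the coordinates of $P_{V_j}\mathcal D(Z_j)P_{V_j}$. Its Frobenius norm is at most $2d^{3/2}n^{-1/4}\delta\le n^{-1/10}\delta$. ∎

## Appendix B. Proofs for Phase I

Let $\widehat M=\mathcal A^*\mathcal A(M_\star)$. Lemma 1 gives $\|\widehat M-P_UM_\star\|\le Cq\delta K$. Let $\widehat U$ contain the top $q$ eigenvectors of $I+\eta\widehat M$, and let $\widehat\Lambda$ be the diagonal matrix of their eigenvalues. Weyl's inequality and the eigenvector equation give
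$$\widehat\Lambda_{ii}=(1+O(q\delta\chi))(1+\eta\mu_i),\qquad\|P_U^\perp\widehat U\|\le Cq\delta\chi\le\chi^{-2}.$$
The other eigenvalues have modulus at most $\varsigma=Cq\eta\delta K$. Note that $\varsigma\ge1$ and $t_1q\delta\chi=o(1)$.

**Step 1: the initialization.** The matrix $Q=\widehat U^\top X_0$ has i.i.d. $\mathcal N(0,s_0^2/r)$ entries. With probability $1-Cq^2\chi^{-1/4}$,
$$s_0\chi^{-1/4}\le\sigma_q(Q)\le\|Q\|_{\mathsf F}\le s_0\chi^{1/4}.$$
The upper bound is Markov's inequality. For the lower bound, $\sqrt q\,\sigma_q(Q)$ is at least the smallest distance from a row to the span of the others. Each squared distance is $s_0^2/r$ times a chi-square variable with $k=r-q+1\ge r/q$ degrees of freedom. Such a variable is below $xk$ with probability at most $\sqrt{ex}$. Take $x=q^2\chi^{-1/2}$ and apply a union bound.

**Step 2: comparison with the power method.** Put
$$\widehat X_t=(I+\eta\widehat M)^tX_0,\qquad\beta_t=\varsigma^t\|X_0\|,\qquad p_t(w)=\|\widehat\Lambda^tQw\|+\beta_t\|w\|.$$
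Then $p_t(w)$ is nondecreasing in $t$, and $\|\widehat X_tw\|\le p_t(w)$. By (1), $X_{t+1}=(I+\eta\widehat M+\Xi_t)X_t$, where
$$\Xi_t=-\eta\big(\widehat MM_t+\mathcal A^*\mathcal A(M_t)\big)(I+M_t)^{-1},\qquad\|\Xi_t\|\le C\omega\|X_t\|_{\mathsf F}^2.$$

We show by induction that $\|X_sw\|\le2p_s(w)$ for all $w$ and all $s<t_1$. This bound implies
$$\|X_s\|_{\mathsf F}^2\le Cs_0^2\omega^{2s}\big(\chi^{1/2}+nK^{-\gamma s}\big)\le\chi^{-3}\omega^{-3(t_1-1-s)/2}.\tag{3}$$
The first inequality uses $(\varsigma/\omega)^2\le K^{-\gamma}$. The second uses $n\le K^{\gamma(t_1-1)}$ and $K^\gamma\le\sqrt\omega$.

Suppose the bound holds for all $s<t$, where $t\le t_1$. We have $X_t-\widehat X_t=\sum_{s<t}(I+\eta\widehat M)^{t-1-s}\Xi_sX_s$ and $\|I+\eta\widehat M\|\le2\omega$. Summing the geometric series yields
$$\|(X_t-\widehat X_t)w\|\le C\chi^{-3}\omega^{1-3(t_1-t)/2}\,p_{t-1}(w).$$
For $t<t_1$ this is at most $p_t(w)$, which closes the induction. In particular, (3) gives $\|X_t\|_{\mathsf F}\le1$ for $t<t_1$.

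**Step 3: the iterate at time $t_1$.** Since $\sigma_q(\widehat\Lambda)\ge\omega/(2\chi)$, the same estimate gives
$$\|X_{t_1}w-\widehat U\widehat\Lambda^{t_1}Qw\|\le C\chi^{-2}\|\widehat\Lambda^{t_1}Qw\|+K\beta_{t_1}\|w\|.\tag{4}$$
Moreover,
$$K\beta_{t_1}/\ell_q\le3K\sqrt n\,(Cq\delta\chi)^{t_1}\le n^{-20}.$$
The $i$-th singular value of $\widehat\Lambda^{t_1}Q$ is within a factor $2\chi^{1/4}$ of $\ell_i$. The singular value bounds in Lemma 3 now follow from (4) and the min–max principle. The bound on $\mathcal U_{t_1}$ follows by applying (4) on the top $q$ right singular subspace of $X_{t_1}$, where its last term is at most $n^{-19}\|X_{t_1}w\|$. ∎

## Appendix C. Proofs for Phase II

By time $t_1$, the leading directions of the trajectory have been probed many times, so a direct application of Lemma 2 gives little. We instead approximate the avalanche by one of a finite family of probing sequences that start afresh.

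### C.1 A family of probing sequences

Start with $V_{-1}=\{0\}$ and $V_0=U$. Write $N_j=V_j\cap V_{j-1}^\perp$. Choose $Z_j$ from a $1/n$-net of the unit Frobenius sphere of $\mathrm{Sym}(N_j)$, and set
$$V_{j+1}=V_j+\mathcal A^*\mathcal A(Z_j)V_j.$$
The nets are constructed and enumerated by a fixed rule, so each list of indices defines a probing sequence.

For $j\le J$, we have $\dim V_j\le q2^J\le n^{1/20}$. There are thus at most $\exp(CJn^{1/10}\log n)$ lists. By Lemma 2 and a union bound, with probability $1-Ce^{-c\sqrt n}$ all of them satisfy, for $j\le J$ and $v\in V_j$,
$$\|P_{N_{j+1}}\mathcal D(Z_j)v\|\ge c\delta\|v\|,\qquad\|P_{N_{j+1}}^\perp\mathcal D(Z_j)v\|\le n^{-1/10}\delta\|v\|.\tag{5}$$
We may therefore select the indices using the true trajectory.

### C.2 Proof of Lemma 4

For $t\ge t_1$ define
$$g_t=\eta\delta\|M_t\|_{\mathsf F},\qquad z_t=\eta\delta\|X_t\|,\qquad\Lambda_t=\prod_{s=t_1}^{t-1}g_s,\qquad\ell_i(t)=\Lambda_t\ell_i.$$
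Let $t_2$ be the first time with $\ell_q(t)>1$. Since $\ell_q<1$, we have $t_2>t_1$. Lemma 3 gives $\|X_{t_1}\|\ge K\chi^{-4}$, and hence $z_{t_1}\ge K^{\gamma/2}$.

For a large universal constant $D$, put $\theta_j=D^j/\chi$ and $\xi_j=D^j\chi^{1/2}$. As $t_1\le K^{c_0}$, a sufficiently small $c_0$ ensures $D^J\le\chi^{1/2}$. Thus $\theta_j\le\chi^{-1/2}$ and $\xi_j\le\chi$ for $j\le J$.

We prove the following by induction, for $t=t_1+j\le t_2$ with $j\le J$.

- **(a)** $\|X_t\|_{\mathsf F}\le2\|X_t\|$ and $\|P_{N_j}^\perp X_t\|_{\mathsf F}\le\theta_j\|X_t\|$.
- **(b)** If $t<t_2$, then $\|P_{V_j}^\perp P_{\mathcal U_t}\|\le\theta_j$.
- **(c)** $\min\{\ell_k(t)/\xi_j,\ z_t^{1/3}\}\le\sigma_k(X_t)\le\xi_j\ell_k(t)$ for $k\le q$, and $\sigma_{q+1}(X_t)\le\xi_jn^{-20}\ell_q(t)$.
- **(d)** $z_t\ge z_{t_1}^{(3/2)^j}$ and $1\le\Lambda_t\le K^{-2}z_t^{12/\gamma}$.

Lemma 3 gives the case $j=0$. Assume (a)–(d) at some $t<t_2$ with $j<J$. The constants $c,C$ below do not depend on $D$.

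**Step 1: some rung is close to 1.** Let $i$ be the first index with $\ell_i(t)\le1$. Then $2\le i\le q$ and $d_{i-1}<\log(K\Lambda_t)$. By the recursion for $d_i$ and by (d),
$$\ell_i(t)\ge(K^2\Lambda_t)^{-10\zeta}\ge z_t^{-0.012}.$$
By (c), $\sigma_i(X_t)\in[\ell_i(t)/\chi,\chi]$. Since $\chi\le z_t^{0.0002}$, we obtain
$$\|Y_t\|\ge\ell_i(t)/(2\chi)\ge z_t^{-0.02}.\tag{6}$$

We claim that $\psi(\sigma_k(X_t))\le\|Y_t\|/\chi$ for every $k\le q$ other than $i-1$ and $i$.

- If $k>i$, this follows from (6) and $\sigma_k(X_t)\le\chi^{-9}\ell_i(t)$.
- If $k\le i-2$ and $\sigma_k(X_t)\ge z_t^{1/3}$, it follows from (6).
- In the remaining case, (c) gives $\sigma_k(X_t)\ge\chi^9\ell_{i-1}(t)$. It also gives $\sigma_{i-1}(X_t)\in[1/\chi,\chi\ell_{i-1}(t)]$, so that $\|Y_t\|\ge1/(2\chi\ell_{i-1}(t))$. The claim follows.

In addition, $\sigma_{q+1}(X_t)\le n^{-19}\|Y_t\|$. Hence $Y_t$ is within Frobenius distance $\chi^{-1/2}\|Y_t\|$ of a matrix of rank two. In particular, $\|Y_t\|_{\mathsf F}\le2\|Y_t\|$.

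**Step 2: the sampling error points into a new subspace.** Let $Z_j$ be the net point nearest to the normalization of $P_{N_j}M_tP_{N_j}$. By (a),
$$\big\|M_t/\|M_t\|_{\mathsf F}-Z_j\big\|_*\le C\theta_j,\qquad\|Z_j\|_*\le5.$$
Also $g_t\ge z_t\|X_t\|\ge\chi K$. Lemma 1 therefore gives
$$\|\eta B_t+(g_t/\delta)\mathcal D(Z_j)\|\le3K+C\theta_jg_t\le C\theta_jg_t,\qquad\|\eta B_t\|\le Cg_t.$$
Combining this with (5) and (b), we find that every $v\in\mathcal U_t$ satisfies
$$\|\eta B_tv\|\ge cg_t\|v\|,\qquad\|P_{N_{j+1}}^\perp B_tv\|\le C\theta_j\|B_tv\|.\tag{7}$$

Let $\Pi$ project onto the top $q$ right singular vectors of $X_t$, and let $w\in\mathrm{range}(\Pi)$. Both $X_tR_tw$ and $Y_tw$ lie in $\mathcal U_t$. In the sum $X_{t+1}w=X_tR_tw+\eta B_tY_tw$, the two terms are within angle $C\theta_j$ of $V_j$ and $N_{j+1}$, respectively. These subspaces are orthogonal, so the norm of the sum is at least half the sum of the norms. Thus
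$$\|X_{t+1}w\|\ge cg_t\|Y_tw\|,\qquad\|P_{V_{j+1}}^\perp X_{t+1}w\|\le C\theta_j\|X_{t+1}w\|.\tag{8}$$
For arbitrary $w$, we have
$$\|X_{t+1}w\|\le\|X_tw\|+Cg_t\|Y_tw\|\le Cg_t\|X_tw\|.\tag{9}$$

**Step 3: closing the induction.** By (6) and (8),
$$\|X_{t+1}\|\ge cg_t\|Y_t\|\ge cz_t^{0.98}\|X_t\|.\tag{10}$$
Together with (9) and $g_t\le2z_t\|X_t\|$, this yields $z_t^{3/2}\le z_{t+1}\le Cz_t^2$. Since $1\le g_t\le Kz_t^2\le z_t^{6/\gamma}$, statement (d) follows at $t+1$.

The upper bounds in (c) follow from (9). For $k\le q$, apply (8) on the top $k$ right singular subspace of $X_t$ to get
$$\sigma_k(X_{t+1})\ge cg_t\min\{\sigma_k(X_t),\|X_t\|^{-1}\}\ge\min\{c\,\ell_k(t+1)/\xi_j,\ cz_t\}.$$
As $cz_t\ge z_{t+1}^{1/3}$, this proves the lower bound in (c).

By Step 1 and (10), $X_{t+1}$ is within Frobenius distance
$$2\|X_t\|+Cg_t\chi^{-1/2}\|Y_t\|\le\|X_{t+1}\|$$
of a matrix of rank two. Hence $\|X_{t+1}\|_{\mathsf F}^2\le3\|X_{t+1}\|^2$. By (7) and (10),
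$$\|P_{N_{j+1}}^\perp X_{t+1}\|_{\mathsf F}\le2\|X_t\|+C(\theta_j+n^{-18})g_t\|Y_t\|\le C\theta_j\|X_{t+1}\|.$$
This proves (a).

If $t+1<t_2$, then (9) and (c) give $\|X_{t+1}(I-\Pi)\|\le n^{-19}\sigma_q(X_{t+1})$. Statement (b) now follows from the second inequality in (8).

**Step 4: conclusion.** We have $\Lambda_{t+1}\ge z_t\ge K^{(\gamma/2)(3/2)^j}$. This exceeds $\chi^{t_1}\ge1/\ell_q$ once $(3/2)^j\ge t_1$, so $t_2\le t_1+J$. By (d),
$$z_{t_2}^{12/\gamma}\ge K^2/\ell_q\ge e^{d_q}\ge\chi^{t_1/2}.$$
Therefore $\log\|M_{t_2}\|\ge2\log z_{t_2}\ge\gamma\zeta t_1\log K/12\ge a$. The remaining claims of Lemma 4 follow from (a) and (d). ∎

## Appendix D. Proofs for Phase III

### D.1 Proof of Lemma 5

By (2), each $S_t$ is positive definite. Write
$$a_t=\log\|M_t\|,\qquad u_t=\log\sigma_{\min}(S_t),\qquad\phi_t=\log F_t.$$
Let $\rho_t$ be the largest $\rho$ such that $w^\top S_tw\ge\rho\,w^\top\Gamma_tw$ on some subspace of codimension $q$. Since $S_t\preceq\Gamma_t$, the min–max principle gives
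$$F_t\ge\|S_t\|^2\ge\rho_t^2\,\sigma_{q+1}(M_t)^2.\tag{11}$$
We will use that $\log n$, $t_1\log q$ and $J\log K$ are all $o(L)$.

**Step 1: one-step inequalities.** The second term of (2) gives $S_{t+1}\succeq bF_tY_t^\top Y_t$. When $\|M_t\|\ge K^{3/2}$, it follows that
$$u_{t+1}\ge\phi_t-\max\{a_t,-u_t\}-o(L),\qquad a_{t+1}\ge\phi_t-a_t-o(L).\tag{12}$$
Since $M_{t+1}=H_tY_tX_{t+1}^\top$, we also have
$$F_{t+1}\ge bF_t\|Y_tX_{t+1}^\top\|_{\mathsf F}^2\ge bF_t\|M_{t+1}\|^2/\|H_t\|^2.\tag{13}$$
For these $t$, Lemma 1 gives $\|H_t\|\le n\|M_t\|$.

Call a time $t$ *concentrated* if $\|M_t\|\ge K^{3/2}$ and $\|M_t\|_*\le(q+1)\|M_t\|$. At such a time, Lemma 1 gives $\|B_t\|\le\|M_t\|/4$ and
$$\|\mathcal A(E_t)\|\ge\tfrac14\|M_t\|,\qquad\|H_t\|\le3\|M_t\|,\qquad\|X_{t+1}\|\ge\tfrac14\|X_t\|.\tag{14}$$
The last bound comes from applying (1) to the top right singular vector of $X_t$.

At a concentrated time, each of the quantities
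$$F_t/\|M_t\|^2,\qquad\sigma_{\min}(S_t),\qquad\rho_t\tag{15}$$
is multiplied by at least $cb$ in one step. For the first two, use (13) and the first term of (2), respectively. For the third, let $(\Gamma_t+I)^{-1}w$ lie in the subspace defining $\rho_t$. Then
$$w^\top S_{t+1}w\ge b\rho_t\|\mathcal A(E_t)\|^2\|Y_tw\|^2\ge cb\rho_t\|X_{t+1}w\|^2.$$

**Step 2: the state at time $t_1$.** For $t<t_1$, we have $\|\Gamma_t\|\le1$ and $\|\mathcal A(E_t)\|\ge K/2$. Iterating (2) gives
$$\sigma_{\min}(S_{t_1})\ge(c\eta\delta K)^{2t_1}\alpha^2\ge\alpha^2.$$
Compare this with the bound on $\sigma_{q+1}(X_{t_1})$ in Lemma 3, and use $F_t\ge\sigma_{\min}(S_t)\|M_t\|$. We obtain
$$u_{t_1}\ge-2L,\qquad\phi_{t_1}-2a_{t_1}\ge-2L-o(L),\qquad\rho_{t_1}\ge e^{-o(L)}.$$

**Step 3: lifting the remaining singular values.** Put
$$k_1=\lceil20L/a\rceil,\qquad h=a/(20k_1),\qquad k_2=\lceil10L/h\rceil.$$
The integers $k_1,k_2$ depend only on $\gamma$. Let $s$ be the first time in $[t_2,t_2+k_2]$ at which $\sigma_{q+1}(M_s)\ge e^{-h}\|M_s\|$. If there is none, set $s=t_2+k_2$.

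By Lemma 4, (14) and $ne^{-h}\le1$, all times in $[t_1,s)$ are concentrated, and $a_t\ge a-O_\gamma(1)$ on $[t_2,s]$. Applying (15) at most $J+k_2$ times gives
$$u_t\ge-3L,\qquad\phi_t\ge2a_t-3L,\qquad\rho_t\ge e^{-o(L)}\qquad(t_1\le t\le s).\tag{16}$$

*Case 1: there is no such time.* The hypothesis $T_{\max}\ge T_0$ implies $r\ge m/n\ge4q$. Taking determinants in the first term of (2), we find for $t_2\le t<s$ that
$$\frac1r\log\frac{\det S_{t+1}}{\det S_t}\ge\log\frac b{16}+\frac2r\sum_{i=1}^r\log\frac{\|M_t\|}{1+\sigma_i(M_t)}\ge2\Big(1-\frac qr\Big)h-o(L)\ge h.$$
Thus $a_s\ge-3L+k_2h\ge7L$. By (12) and (16), $u_{s+1}\ge3L\ge a/4$. Take $t_3=s+1$.

*Case 2: there is such a time.* By (11) and (16), $\phi_s\ge2a_s-2h-o(L)$. Induction using (12) and (13) gives, for $s\le t\le s+k_1$,
$$\phi_t\ge2a_t-3h,\qquad a_t\ge a_s-4h(t-s)\ge a/2.$$
The first inequality in (12) now yields $u_{t+1}\ge\min\{a/4,\ u_t+a/2\}$. Since $u_s\ge-3L$ and $k_1a/2\ge10L$, we may take $t_3=s+k_1$. ∎

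### D.2 Proof of Lemma 6

We track a power mean of the eigenvalues of $S_t$ whose exponent changes with time:
$$\pi_j=\Big(\frac1r\,\mathrm{tr}\,S_{t_3+j}^{-1/(j+1)}\Big)^{-(j+1)}.$$
Since $\pi_j\le\|M_{t_3+j}\|$, it suffices to prove $\pi_j\ge e^{a/4}\Theta^j$. Lemma 5 gives the case $j=0$.

Assume the bound for $j$, and put $t=t_3+j$ and $p=1/(j+2)$. Let $x_i$ be the eigenvalues of $\Gamma_t$ in decreasing order, and $w_i$ those of $S_t$ in increasing order. The trace rearrangement inequality gives $F_t\ge\sum_ix_iw_i$. Since $p/(1-p)=1/(j+1)$, Hölder's inequality yields
$$\frac1r\sum_ix_i^p=\frac1r\sum_i(x_iw_i)^pw_i^{-p}\le(F_t/r)^p\,\pi_j^{-p}.$$
From $S_t\preceq\Gamma_t$ and the monotonicity of power means, we also have
$$\frac1r\sum_ix_i^{-p}\le\pi_j^{-p},\qquad F_t/r\ge\pi_j^2.$$

Now use $S_{t+1}\succeq bF_t\Gamma_t(\Gamma_t+I)^{-2}$ to obtain
$$\pi_{j+1}^{-p}\le\Big(\frac4{bF_t}\Big)^p\frac1r\sum_i(x_i^p+x_i^{-p})\le\Big(\frac4{br}\Big)^p\pi_j^{-p}\big(1+\pi_j^{-2p}\big).$$
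As $e^{a/4}\ge\Theta^2$, the induction hypothesis gives $\pi_j^{-2p}\le\Theta^{-2}$. Furthermore, $1/p=j+2\le\Theta^2$ whenever $t+1\le T_{\max}$. Hence $(1+\pi_j^{-2p})^{1/p}\le e$, and
$$\pi_{j+1}\ge\frac{br}{4e}\,\pi_j\ge\Theta\pi_j.\qquad∎$$

## Appendix E. Proof of Theorem 3

In the rescaled units, we must show $\|X_t\|\le2K$. Equation (1) can be written as
$$X_{t+1}=(1-\eta)X_t+\eta(I+B_t)Y_t,\qquad\|Y_t\|\le\tfrac12.$$
The bound therefore passes from $t$ to $t+1$ whenever $\|\mathcal D(E_t)\|\le K$. If $m\ge C_0nr^2K^2$, this condition follows from Lemma 1 and $\|E_t\|_*\le5rK^2$. This proves the second assertion.

For the first assertion, put $k=r_\star\lceil\log K\rceil$. We add $\sigma_k(X_t)\le n^{-1/2}$ to the induction hypothesis, with $\sigma_k=0$ if $k>r$. Then $\|E_t\|_*\le5kK^2$, so
$$\|\mathcal D(E_t)\|\le CK^{1-\gamma}\log K\le K.$$

Write $X_{t+1}=\Phi_tX_t$, where $\Phi_t=I+\eta(B_t-M_t)(I+M_t)^{-1}$. We have $\|\Phi_t\|\le4K$ and $\sigma_{r_\star+1}(\Phi_t)\le CK^{1-\gamma}\log K$. The product of the top $k$ singular values is submultiplicative, and $(4K)^{r_\star/k}\le C$. Hence
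$$\sigma_k(X_{t+1})\le3\alpha\sqrt K\,\big(CK^{1-\gamma}\log K\big)^{t+1}.$$
For $t+1\le T_0$, this is at most $e^{-\gamma^2L+o(L)}\le n^{-1/2}$, which closes the induction. ∎
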